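\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bbe}{{\bf e}}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{Overflow in the Stochastic Knapsack Game: Two Dichotomies for Pure and Unique Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Lu's stochastic knapsack game, sellers with private inventories accept or reject i.i.d.\ price offers, and a rejected buyer never turns to another seller. The equilibrium is pure and, up to ties, unique. We determine how far this extends when buyers follow random preference lists. For nondegenerate list distributions, which include almost all of them, three statements are equivalent: at most one seller receives overflow; a pure sequential equilibrium always exists; the equilibrium outcome is generically unique in every market. With known inventories and an arbitrary list distribution, pure existence and generic uniqueness hold together exactly when the overflow graph is acyclic. The counterexamples are built for the given rule, however small its overflow.
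\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In the stochastic knapsack problem, a seller with a fixed stock and a deadline accepts or rejects a stream of price offers. It is optimal to accept when the price covers the marginal value of a unit, see, e.g., \cite{PRK,VSY}. Lu \cite{Lu} introduced a competitive version, in which sellers observe each other's sales but not each other's inventories. His Proposition 1 says that the same comparison, called the balance inequality, gives the unique equilibrium, and his dynamic recursion rests on this fact. The result is proved for a static selection rule, under which a seller's chance of being chosen does not depend on who else accepts. He also mentions priority and weighted rules, where rejected demand overflows to competitors, but does not analyze them.

In this paper we ask which selection rules retain a pure and unique equilibrium. We allow any distribution over preference lists, and draw an arc from one seller to another if demand can overflow from the first to the second. With private inventories and a nondegenerate rule, there is very little room for improvement. Pure existence and generic uniqueness both hold if at most one seller receives overflow, and each fails in some market as soon as two sellers do. This is so even when the two receivers never compete for the same buyer. With known inventories, and with no condition on the rule, the boundary lies elsewhere. Both properties hold if the graph is acyclic. Any chordless cycle of odd length destroys pure existence, and any of even length destroys uniqueness.

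The closest earlier results concern sellers known to have one unit each. Ezra, Feldman and Kupfer \cite{EFK} prove uniqueness, up to ties, under a fixed priority order, and propose other tie-breaking rules and multiple units for further study. Gensbittel, Pizarro and Renault \cite{GPR} describe the multiple equilibrium payoffs of two sellers under uniform tie-breaking. These are one acyclic rule and one symmetric cycle of length two. Overflow of rejected demand is studied in a one-shot game in \cite{NS}. For sellers who post prices, sufficient conditions for uniqueness are given in \cite{HOW}, and private capacities are treated in \cite{GJS}. We know of no earlier characterization of the rules with pure or unique equilibria.

Our examples use three familiar effects: the gain from letting a rival sell out \cite{Dudey,MT}, the gain from concealing one's type \cite{KWrep}, and the information that one player's action gives to another \cite{BH}. The work lies in producing them for an arbitrary given rule, with i.i.d.\ prices common to all sellers.

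Sec.~\ref{sec:models} sets up the model, and Sec.~\ref{sec:dp} treats the cases in which the equilibrium can be computed recursively. Sec.~\ref{sec:limits} states the two dichotomies and their implications, and Sec.~\ref{sec:conclusions} concludes. The examples are constructed in the Appendix.

\section{Models and Preliminaries}
\label{sec:models}

\subsection{Model Descriptions}

There are $N$ sellers and $T$ periods. Initial inventories are independent, bounded, nonnegative integers with commonly known distributions, and each seller knows his own. Inventories are \emph{known} if these distributions are point masses. In each period, independently, a buyer posts price $p_i>0$ with probability $\theta_i>0$, $i=1,\ldots,I$. With probability $1-\sum_i\theta_i>0$, nobody arrives. The sellers with stock simultaneously accept or reject. Each seller observes the prices, the sales and his own decisions, and maximizes his expected revenue. Unsold units are worthless.

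Each buyer has an unobserved \emph{list}, an ordered and possibly empty subset of the sellers, drawn independently of everything else. She buys one unit from the first seller on her list who accepts. The distribution of the list is the \emph{selection rule}. When $A$ is the set of accepting sellers, let $q_n(A)$ be the probability that $n$ sells, and $z(A)$ the probability that nobody does. We write $A+n$ for $A\cup\{n\}$, $z(mn)$ for $z(\{m,n\})$, and so on. The static rule of \cite{Lu}, $q_n(A)=\pi_n$ for $n\in A$, is the case of one-seller lists.

The \emph{overflow graph} $G$ has an arc $m\to n$ if $m$ precedes $n$ on the list with positive probability. In that case $q_n(mn)<q_n(n)$, and we call $n$ a \emph{receiver}. Without this arc, $q_n(A)$ does not depend on whether $m\in A$. A directed cycle is \emph{chordless} if there are no other arcs among its vertices. A shortest cycle is chordless.

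A rule is \emph{nondegenerate} if every one-seller list has positive probability and, for all distinct $m,n,k$,
\begin{equation}
\label{eqn:nondeg}
z(mnk)>0,\quad z(m)z(k)\ne z(mk),\quad z(mk)z(nk)\ne z(k)z(mnk).
\end{equation}
Under a static rule, the two sides of the last two conditions differ by $\pi_m\pi_k$ and $\pi_m\pi_n$. So these conditions exclude only the zeros of nonzero polynomials, and almost every rule with any given overflow graph is nondegenerate.

\subsection{Equilibria}

Equilibrium means sequential equilibrium \cite{KW}, that is, a consistent and sequentially rational assessment (a strategy profile with beliefs). One exists in every finite game with perfect recall. Its \emph{outcome} is the joint law of prices and sales. A \emph{market} consists of $T$, $I$ and the inventory distributions. We study two properties of a selection rule.
\begin{itemize}
\item[(P)] In every market, for all $(p,\theta)$, there is a pure equilibrium.
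\item[(U)] In every market, for Lebesgue almost all $(p,\theta)$, all equilibria have the same outcome.
\end{itemize}
The null set in (U) allows for ties, which occur even with one seller. A property \emph{fails robustly} if, in some market, its conclusion is false on a nonempty open set of $(p,\theta)$.

\section{The Dynamic Recursion with Overflow}
\label{sec:dp}

Let the inventory vector $\bd$ be known, and set $v_n(T+1,\bd)=0$. Let $B_i$ be the set of sellers $n$ with $d_n\ge1$ who satisfy the balance inequality
\begin{equation}
\label{eqn:balance}
p_i\ge v_n(t+1,\bd)-v_n(t+1,\bd-\bbe_n),
\end{equation}
and define
\begin{align*}
v_n(t,\bd)={}&v_n(t+1,\bd)+\sum_i\theta_i\,q_n(B_i)\,p_i\\
&+\sum_i\theta_i\sum_{j\in B_i}q_j(B_i)\,[v_n(t+1,\bd-\bbe_j)-v_n(t+1,\bd)].
\end{align*}

\begin{pro}
\label{pro:acyclic}
If $G$ is acyclic, then (P) and (U) hold in markets with known inventories, and \eqref{eqn:balance} defines an equilibrium.
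\end{pro}
{\bf Proof } Number the sellers so that all arcs go upward. Then $q_n(A)$ depends only on $A\cap\{1,\ldots,n\}$. By backward induction, $v_n$ depends only on $t$ and $d_1,\ldots,d_n$. The decision of $n$ does not affect sales by $j<n$, and sales by $j>n$ do not affect $v_n$. Hence, with continuation values $v$, his gain from accepting is his selection probability times the slack in \eqref{eqn:balance}. This proves that \eqref{eqn:balance} defines an equilibrium.

The slack is always one of finitely many polynomials in $(p,\theta)$, each equal to $p_i$ at $\theta=0$. So for almost all $(p,\theta)$ it never vanishes. Take any equilibrium, and suppose its continuation values from period $t+1$ are $v$. Consider $n=1,2,\ldots$ in turn in period $t$. Given the play of the earlier sellers, either $n$ must follow \eqref{eqn:balance}, or he cannot be selected and his decision changes no sale. Backward induction gives (U). $\Box$

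\begin{pro}
\label{pro:one}
If at most one seller is a receiver and every one-seller list has positive probability, then (P) and (U) hold in all markets.
\end{pro}
{\bf Proof } A seller who is not a receiver has a constant selection probability, and so faces a single-seller problem. Whatever his beliefs, the single-seller form of \eqref{eqn:balance} is optimal. As above, it is uniquely optimal for almost all $(p,\theta)$. Fix these strategies, and obtain the receiver's beliefs as limits along trembles of them. By perfect recall these beliefs do not depend on his own strategy. Backward induction then gives him a pure, sequentially rational strategy, which proves (P).

At an information set reached with positive probability, his gain from accepting is the difference between the revenues of two pure continuation strategies. His belief there is determined by the history and the others' pure strategies. The gain is therefore one of finitely many polynomials in $(p,\theta)$, each equal at $\theta=0$ to a positive multiple of the current price. It is nonzero for almost all $(p,\theta)$, which proves (U). $\Box$

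\medskip\noindent
{\bf Remark } The static rule has no receivers, so Proposition~\ref{pro:one} recovers the result of \cite{Lu}, up to ties.

\section{Limits of the Recursion and their Implications in Revenue Management}
\label{sec:limits}

Our main results say that neither graph condition can be weakened. Their proofs are in the Appendix.

\begin{thm}
\label{thm:private}
For a nondegenerate selection rule, with private inventories allowed, the following are equivalent:
\begin{itemize}
\item[(1)] at most one seller is a receiver;
\item[(2)] (P) holds;
\item[(3)] (U) holds.
\end{itemize}
If there are at least two receivers, then both (P) and (U) fail robustly.
\end{thm}

\begin{thm}
\label{thm:known}
Take any selection rule, and consider only markets with known inventories.
\begin{itemize}
\item[(1)] If $G$ has a chordless cycle of odd length, then (P) fails robustly.
\item[(2)] If $G$ has a chordless cycle of even length, then (U) fails robustly.
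\end{itemize}
Hence (P) and (U) hold together in these markets if and only if $G$ is acyclic.
\end{thm}

Consider the weighted rule, $q_n(A)=w_n/(w_0+\sum_{j\in A}w_j)$ for $n\in A$, with $w_0\ge0$ and $w_1,\ldots,w_N>0$. It is generated by sampling without replacement in proportion to the weights, and ending the list if $0$ is drawn. Any two sellers then form a cycle. Theorem~\ref{thm:known}(2) and Lemma~\ref{lem:two}, neither of which needs nondegeneracy, give the following.

\begin{pro}
For every weighted rule with $N\ge2$, (U) fails robustly with known inventories, and (P) fails robustly with private inventories and $T=3$.
\end{pro}

\noindent
{\bf Remark } Suppose that a nondegenerate rule has only the arcs $1\to2$ and $3\to4$. No buyer considers both pairs, and with known inventories the pairs are separate markets. With private inventories they are linked. A sale by seller 4 shows that the buyer was not interested in seller 1. This changes what seller 2 can infer from the fact that seller 1 made no sale. By Theorem~\ref{thm:private}, such inference is enough to break (P) and (U). By Proposition~\ref{pro:acyclic}, publishing the inventories restores both.

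\section{Conclusions}
\label{sec:conclusions}

Whether the stochastic knapsack game is guaranteed a pure and generically unique equilibrium depends on the pattern of overflow, not on its size. With known inventories the graph must be acyclic. With private inventories and a nondegenerate rule, there must be at most one receiver. We have not classified the degenerate rules under private inventories. Our examples also use price classes of small probability, so they do not show that equilibria can differ greatly in expected revenue.

\appendix

\section{Proofs of Theorems \ref{thm:private} and \ref{thm:known}}

In each construction only the sellers in a set $W$ can have stock, and $q_n(W)>0$ for all $n\in W$. Lists and arcs are restricted to $W$. Each seller has one possible positive initial inventory, and is \emph{present} if he has it. A seller's \emph{gain} is his expected revenue from accepting minus that from rejecting.

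\subsection*{A single price}

Suppose that $r$ periods remain. In each, price 1 is posted with probability $\lambda\in(0,1)$, there are no other buyers, and every seller with stock accepts. Let $\ell_n(\bd)$ be the final inventory of $n$ starting from $\bd$, and let $U_n(\bd)=d_n-\ex\,\ell_n(\bd)$ be his revenue. For distinct sellers $n,j$ with stock, put
\[
\Delta_n=U_n(\bd)-U_n(\bd-\bbe_n),\qquad X_{nj}=U_n(\bd-\bbe_j)-U_n(\bd).
\]

We use a sample path comparison of the kind in \cite{MvR}. Run the systems started at $\bd$ and $\bd-\bbe_j$ on the same buyers. The first has one \emph{extra unit}, initially held by $j$. This unit stays in place until its holder sells his last unit in the first system. It then moves to the next seller with stock on that buyer's list, or disappears if there is none. Consequently
\[
\Delta_n=\pr[\ell_n(\bd)=0],\qquad X_{nj}=\pr[\text{the extra unit of $j$ ends at $n$}].
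\]
The last event requires $\ell_n(\bd)\ge1$ and at least one arrival. Hence
\begin{equation}
\label{eqn:X}
0\le X_{nj}\le 1-\Delta_n-(1-\lambda)^r.
\end{equation}

If price $p$ is posted just before these $r$ periods and a set $A$ of other sellers accepts, the gain of $n$ is
\begin{equation}
\label{eqn:gain}
\Gamma_n=q_n(A+n)(p-\Delta_n)-\sum_{j\in A}[q_j(A)-q_j(A+n)]\,X_{nj}.
\end{equation}
The bracketed terms are nonnegative. They sum to at most $q_n(A+n)$, since a buyer lost by $j$ goes to $n$. So \eqref{eqn:X} gives $\Gamma_n\ge q_n(W)(1-\lambda)^r>0$ at $p=1$.

\subsection*{Opening games}

In an \emph{opening game}, the first price is $p_1$ for certain. In each later period the price is 1 with probability $\lambda$. There may also be prices $p_2,p_3<1$, with probabilities $\theta_2,\theta_3$. Let $\eta=\theta_2+\theta_3$, and let $\mu=\lambda+\theta_2p_2+\theta_3p_3$ be the mean price.

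A \emph{prescription} $x$ fixes pure first-period actions for a given set of sellers. An \emph{$x$-assessment} is a consistent assessment that follows $x$ and is sequentially rational at all other information sets. One always exists. Indeed, replace each prescribed choice by a private chance move that follows $x$ with probability $1-\epsilon$, and take a limit point of sequential equilibria as $\epsilon\to0$.

\begin{lem}
\label{lem:gain}
Fix the market and $\lambda$. For small $\eta$, in every $x$-assessment, price 1 is always accepted after period 1. The gain at any information set is $\ex\,\Gamma_n+O(\eta)$, uniformly, where the expectation is over inventories and the others' actions.
\end{lem}
{\bf Proof } Suppose that price 1 is accepted in all later periods. No other price appears in them with probability $1-O(\eta)$, so the continuation revenue from any node is $U_n+O(\eta)$. This gives the formula. The gain is then positive at price 1, and backward induction applies. $\Box$

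\medskip
Call $x$ \emph{confirmed} if, in every $x$-assessment, each prescribed action is strictly better than its alternative. Call it \emph{refuted} if, in every $x$-assessment, some prescribed action is strictly worse.

\begin{lem}
\label{lem:open}
Fix an opening game and a set of prescribed sellers. If two prescriptions are confirmed, then (U) fails robustly. If all prescriptions are refuted, then (P) fails robustly. The horizon and inventory distributions are those of the opening game.
\end{lem}
{\bf Proof } Allow $p_1$ to recur in later periods, with probability $\theta_1$. The consistent assessments form a compact set. This set does not depend on prices or their probabilities, because price classes are public and drawn independently. Conditional revenues are continuous in the assessment and the parameters.

Let the parameters tend to those of the opening game, with $\theta_1\to0$. Any limit of $x$-assessments, restricted to histories where $p_1$ does not recur, is then an $x$-assessment of the opening game. So confirmation and refutation persist on a nonempty open set of parameters with $\theta_1>0$.

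The i.i.d.\ game splits into separate games according to its first price. In the one that starts with $p_1$, no equilibrium follows a refuted prescription. If $x$ is confirmed, every $x$-assessment is an equilibrium of that game. Different prescriptions give different outcomes, because a seller who accepts is selected with positive probability. $\Box$

\subsection*{Cycles with known inventories}

Let $W$ be a chordless cycle $1\to2\to\cdots\to L\to1$, with indices modulo $L\ge2$. The nonempty lists have the form $(n)$ or $(n,n+1)$. Let $c_n>0$ be the probability of the list $(n-1,n)$, and put $a_n=q_n(n)$ and $b_n=a_n-c_n$. An accepting seller $n$ is selected with probability $b_n$ if $n-1$ accepts, and $a_n$ otherwise. Note that $b_n\ge c_{n+1}>0$.

The next lemma makes all marginal values nearly equal, whatever the asymmetry of the rule, while the externalities stay bounded away from zero.

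\begin{lem}
\label{lem:tune}
Let $\lambda=1/2$. There is $\kappa>0$ such that, for every $\epsilon>0$, some $r$ and $\bd$ satisfy $|\Delta_n-1/2|<\epsilon$ and $X_{n,n+1}\ge\kappa$ for all $n$.
\end{lem}
{\bf Proof } Let $F_n(s)$ count the buyers in the first $s$ periods whose list starts with $n$. It is binomial with parameters $s$ and $b_n/2$. By Chebyshev's inequality there is a constant $K>0$ such that, for large $r$, with probability at least $0.9$,
\begin{equation}
\label{eqn:early}
F_j(r-\lceil K\sqrt r\,\rceil)<b_jr/2-\sqrt r\quad\text{for all }j.
\end{equation}
Consider the box of integer vectors with $-\sqrt r\le d_n-b_nr/2\le K\sqrt r$ for all $n$.

\emph{Step 1: equalizing the $\Delta_n$.} On the lower $n$th face of the box, Chebyshev's inequality gives $\Delta_n\ge\pr[F_n(r)\ge d_n]\ge3/4$. On the event \eqref{eqn:early}, nobody runs out before the last $\lceil K\sqrt r\,\rceil$ periods, and $n$ sells fewer than $b_nr/2+(K-1)\sqrt r+1$ units in total. So $\Delta_n\le0.1$ on the upper $n$th face, for large $r$.

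By the sample path comparison, removing one unit from any seller changes $\Delta_n$ by at most $\pr[\ell_n(\bd)=1]$. This equals the probability that $n$, given unlimited stock, sells exactly $d_n-1$ units. Condition on the arrival times and lists of the buyers whose list starts with another seller. The sales of $n$ are then a constant plus a binomial variable with a fixed success probability in $(0,1)$. With probability tending to one, that variable has at least $r/4$ trials. Hence $\pr[\ell_n(\bd)=1]\to0$ uniformly in $\bd$.

Interpolate each $\Delta_n-1/2$ multilinearly on the unit cells of the box. The Poincar\'e--Miranda theorem \cite{Kulpa} says that a continuous map from a box in $\mathbb R^L$ to $\mathbb R^L$ has a zero if, for each $n$, its $n$th coordinate has opposite signs on the two $n$th faces. At a corner of the cell containing this zero, $\Delta_n=1/2+o(1)$ for every $n$.

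\emph{Step 2: bounding $X_{n,n+1}$ throughout the box.} After relabeling, it suffices to treat $X_{L1}$. Let $b=\min_jb_j$, $c=\min_jc_j$ and $s=\lceil\sqrt r\,\rceil$. Put $y_j=(b/10)^{L-j}$ for $j<L$, and $y_L=2$. Consider the event
\[
y_js\le d_j-F_j(r-s)\le2y_js\quad\text{for all }j.
\]
The multinomial covariance matrix is nonsingular, since $\sum_jb_j/2<1$. The numbers $(d_j-\ex F_j(r-s))/s$ are bounded. By the central limit theorem, the event has probability at least some $\kappa_0>0$, uniformly over the box and over large $r$.

On this event nobody has run out when $s$ periods remain, and the inventories are $d_j-F_j(r-s)$. Seller $L$ never runs out. A seller $j<L$ needs at least $y_js$ periods to run out. With probability $1-o(1)$, his first-choice buyers alone exhaust him within $5y_js/b$ periods. So, with probability $1-o(1)$, sellers $1,\ldots,L-1$ run out in this order before the deadline.

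Given the past, and given that $j$ now sells his last unit, the buyer's list is $(j,j+1)$ with probability at least $c$. Continuing the process past the deadline if necessary, this happens for every $j<L$ with probability at least $c^{L-1}$. When all these events occur, the extra unit travels from 1 to 2 and onward to $L$, where it stays. Thus $X_{L1}\ge\kappa_0(c^{L-1}-o(1))$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:known} } Apply Lemma~\ref{lem:tune} with $\epsilon=c\kappa/2$, where $c=\min_jc_j$. Take the opening game with known inventories $\bd$, $T=r+1$, $\eta=0$ and $p_1=1/2+\epsilon$. Then $0<p_1-\Delta_n<c\kappa$ for every $n$. By Lemma~\ref{lem:gain}, the first-period gain of $n$ is
\[
q_n(A+n)(p_1-\Delta_n)-c_{n+1}X_{n,n+1}{\bf 1}\{n+1\in A\}.
\]
It is positive if $n+1$ rejects, and negative if $n+1$ accepts. Prescribe actions for all of $W$. For odd $L$ every prescription is refuted. For even $L$ the two alternating prescriptions are confirmed. Lemma~\ref{lem:open} gives (1) and (2). With Proposition~\ref{pro:acyclic}, these give the last assertion. $\Box$

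\medskip
In the remaining constructions a single seller is prescribed. We write $x=1$ for accepting and $x=0$ for rejecting, and $f_x$ for his first-period gain in an $x$-assessment. Both prescriptions are confirmed if always $f_0<0<f_1$, and both are refuted if always $f_1<0<f_0$. In the last period, every seller with stock accepts every price.

\subsection*{Cycles of length two}

\begin{lem}
\label{lem:two}
If $G$ has a cycle of length two, then (P) fails robustly with $T=3$.
\end{lem}
{\bf Proof } Keep the notation $a_n,b_n,c_n$, and let $\lambda=1/2$. Seller 1 is prescribed, and has three units with probability $1/2$ and none otherwise. Seller 2 has one unit. We use one extra price $p_2\in(b_2\mu,a_2\mu)$, with $\theta_2$ small, and $p_1=O(\theta_2)$. By Lemma~\ref{lem:gain}, seller 2 rejects $p_1$.

Suppose that $p_2$ is posted in period 2. The gain of seller 1 is $a_1p_2$ if seller 2 rejects, and $b_1p_2-c_1c_2\mu$ if he accepts. Both are positive, since $c_1c_2\le b_1b_2$. So seller 1 accepts if present. The gain of seller 2 is then $b_2(p_2-b_2\mu)>0$ if seller 1 is present, and $a_2(p_2-a_2\mu)<0$ if not. He accepts when his odds on presence are above
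\[
o^*=\frac{a_2(a_2\mu-p_2)}{b_2(p_2-b_2\mu)},
\]
and rejects when they are below. Choose $p_2$ so that $1-a_1<o^*<1$ at $\mu=\lambda$, and hence for small $\theta_2$.

After a first-period sale, the odds are infinite. After no sale, they are 1 if $x=0$ and $1-a_1$ if $x=1$. So seller 2 rejects $p_2$ exactly when $x=1$ and there was no sale.

At price $p_2$, seller 1 earns $a_1p_2+b_1\mu$ from period 2 on if seller 2 rejects, and $b_1p_2+(b_1+b_2c_1)\mu$ if he accepts. The difference is $g=c_1(p_2-b_2\mu)>0$. Since the inventory of seller 1 never binds,
\[
f_0=a_1p_1,\qquad f_1=a_1(p_1-\theta_2g).
\]
Take $p_1=\theta_2g/2$ and apply Lemma~\ref{lem:open}. $\Box$

\subsection*{Cycles of length three}

\begin{lem}
\label{lem:three}
If the rule is nondegenerate and $G$ has a chordless cycle $1\to2\to3\to1$, then (U) fails robustly with $T=5$.
\end{lem}
{\bf Proof } Seller 1 is prescribed, and has one unit with probability $1/2$. Seller 2 has two units. Seller 3 has one unit with probability $\beta\in(0,1)$. We choose $\beta$, then a small $\lambda$, then a price $p_2$ of order $\lambda^2$, then a small $\theta_2$, and finally $p_1$. Decisions are read off from Lemma~\ref{lem:gain}. An extra unit needs two arrivals to pass from $j+1$ to $j$, so $X_{j,j+1}=O(\lambda^2)$.

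\emph{Period 1.} Here $\Delta_2=O(\lambda^2)$ and $\Delta_3=4\lambda b_3+O(\lambda^2)$. At $\eta=0$, seller 1 is indifferent at a price $4\lambda\sigma+O(\lambda^2)$, where $\sigma$ is a weighted average of $b_1$ (seller 3 present) and $a_1$ (seller 3 absent). There are two possible values of $\sigma$, according to the action of seller 3. Both exceed $b_1$, and both tend to $b_1$ as $\beta\to1$. Hence we can fix $\beta$ and a compact interval $J\subset(0,\infty)$ that contains both in its interior and excludes $b_3$. For all $p_1\in4\lambda J$, seller 2 accepts, and seller 3 takes one fixed action.

\emph{Later periods.} A seller with one unit rejects $p_2$ in periods 2 to 4, since his $\Delta$ is of order $\lambda$. Call \emph{critical} the decision of seller 2 at price $p_2$ in period 2, after no sale. There $\Delta_2=3\lambda^2b_2^2+O(\lambda^3)$ if seller 1 is present, and $3\lambda^2a_2^2+O(\lambda^3)$ if not. The posterior probability of presence is $1/2$ if $x=0$. It is smaller if $x=1$, because the list $(1)$ has positive probability. So we can choose $p_2$ such that the critical decision is strictly to accept if $x=0$, and strictly to reject if $x=1$.

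\emph{The effect on seller 1.} Seller 2 affects seller 1 only by being out of stock in some period up to the fourth, while seller 3 has stock. If seller 2 starts period 3 with two units, this cannot happen. If he sold in period 1, his later decisions are those fixed above. So the critical decision is the only one that both depends on the assessment and matters to seller 1.

When seller 3 is present, a critical acceptance raises the revenue of seller 1 by some $g>0$. Indeed, seller 2 may now sell out in period 3. This raises from $\lambda b_3$ to $\lambda a_3$ the chance that seller 3 sells out in period 4. That in turn raises the last-period revenue of seller 1 from $b_1\mu$ to $a_1\mu$. Therefore
\[
f_x=\alpha p_1-K-{\bf 1}\{x=0\}\,\theta_2\,\beta\,[z(A)-z(A+1)]\,g.
\]
Here $A$ is the set of other sellers accepting $p_1$ when seller 3 is present, and $\alpha>0$ and $K$ do not depend on $x$, $p_1$ or the assessment. The bracket is positive. The zeros of $f_0$ and $f_1$ are within $O(\eta)$ of the indifference price above, so they lie in $4\lambda J$. For $p_1$ between them, $f_0<0<f_1$, and Lemma~\ref{lem:open} applies. $\Box$

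\subsection*{Two receivers without a cycle}

\begin{lem}
\label{lem:info}
Let the rule be nondegenerate. Suppose that either
\begin{itemize}
\item[(i)] $W=\{m,n,k\}$, all arcs in $W$ go forward in this order, and both $n$ and $k$ receive an arc in $W$; or
\item[(ii)] $W=\{m,n,m',k\}$, and its only arcs are $m\to n$ and $m'\to k$.
\end{itemize}
Then both (P) and (U) fail robustly with $T=4$.
\end{lem}
{\bf Proof } Seller $k$ cannot take a buyer from anyone. We arrange that what $k$ believes about the first action of $n$ determines his own action in period 2. That action in turn determines what $n$ learns about $m$.

Seller $n$ is prescribed and has one unit. Seller $k$ has two units. Seller $m$ has four units with probability $1/2$, and none otherwise. We distinguish three cases.
\begin{itemize}
\item[I.] (i) holds and $q_k(nk)>q_k(W)$. Then $n$ is present for certain.
\item[II.] (i) holds and $q_k(nk)=q_k(W)$. Then $n$ is present with probability $1/2$.
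\item[III.] (ii) holds. Then $n$ is present for certain, and $m'$ has four units with a small probability $\nu>0$, and none otherwise.
\end{itemize}
Let $M$ be the random set of sellers among $m,m'$ who are present. They receive no overflow and their inventories never bind, so they accept every offer. We use prices $p_1,p_3$ of order $\lambda$ and $p_2$ of order $\lambda^2$. The small parameters are chosen in the order $\nu,\lambda,\theta_2,\theta_3$, and $p_1$ is chosen last.

The sum in \eqref{eqn:gain} vanishes for $k$. It also vanishes for $n$, since $X_{nk}=0$. By Lemma~\ref{lem:gain}, a seller with one unit rejects $p_2$ in periods 2 and 3. Also, $k$ accepts every $p_1$ in $J=[\lambda q_n(W)/2,\,4\lambda]$, since $\Delta_k=O(\lambda^2)$. At $\eta=0$, the first-period indifference price of $n$ lies in $[\lambda q_n(W),3\lambda]$, and so in the interior of $J$.

\emph{Step 1: the decision of $k$ depends on $x$.} Call \emph{critical} the decision of $k$ at price $p_2$ in period 2, after no sale. Let $S$ be the set of present sellers. Two periods remain afterwards, so $\Delta_k=\lambda^2q_k(S)^2$. The indifference price of $k$ is therefore $\lambda^2\tau_x+O(\eta)$. Here $\tau_x$ is the average of $q_k(S)^2$ with weights proportional to
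\[
\pr[S]\;z(A_x)\;q_k(M+k),
\]
where $A_1=S$ and $A_0=S\setminus\{n\}$. We claim that $\tau_0\ne\tau_1$. Put
\[
o_0=z(mk)/z(k),\qquad o_1=z(mnk)/z(nk).
\]
These numbers are positive and distinct by \eqref{eqn:nondeg}.

In Case I, two distinct values are averaged, and the ratio of their weights is proportional to $o_x$.

In Case II, both states with $n$ present have the least possible value, $q_k(W)^2$. The state $S=\{k\}$ has a larger value, since $k$ is a receiver. Passing from $x=0$ to $x=1$ strictly lowers the weights of the states with $n$ present, and leaves the others unchanged.

In Case III, $q_k(S)=q_k(M+k)$ takes two distinct values, according to the presence of $m'$. The ratio of their weights is proportional to $1-e/Z_x$. Here $e>0$ is the probability of the list $(m')$, and $Z_x=\ex[z(A_x)\mid m'\notin M]$. Since the list $(n)$ has positive probability, $Z_1<Z_0$.

This proves the claim. After a first-period sale by $m$ or $m'$, the belief of $k$ does not depend on $x$, because $n$ cannot affect those sales. These histories give at most two further indifference prices at $\eta=0$. Choose $p_2$ different from them, and strictly between $\lambda^2\tau_0$ and $\lambda^2\tau_1$. Then the critical decision is to accept for exactly one prescription, $x^*$. Unless $n$ has already sold, all other period-2 decisions of $k$ at prices $1$ and $p_2$ are the same in every $0$-assessment and $1$-assessment.

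\emph{Step 2: the value of that decision to $n$.} Write $q=q_n(M+n)$. In period 3, the gain of $n$ at price $p$ is $q(p-\mu q)$ in state $M$. His belief thus affects his decision only at $p_3$. For $p_3$ between $\mu q_n(mn)$ and $\mu q_n(n)$, this gain equals $\gamma h(M)$, where $\gamma>0$ and
\[
h(M)=1\ \text{ if } m\in M,\qquad h(M)=-\rho\ \text{ otherwise}.
\]
Every $\rho>0$ is obtained from some such $p_3$.

Suppose that $n$ took action $a\in\{0,1\}$ in period 1. The probability of no sale in state $M$ is $w_a$, where $w_0=z(M+k)$ and $w_1=z(M+k+n)$. For $n$, a critical acceptance has only one effect. It splits the period-2 observation ``no sale'', of probability $z(M)$, into ``no sale'' and ``sale by $k$''. Define
\[
H_a=\ex[w_a\,z(M+k)\,h(M)],\qquad H'_a=\ex[w_a\,(z(M)-z(M+k))\,h(M)].
\]
The split adds $\theta_2\theta_3\gamma V_a$ to the revenue that $n$ obtains from action $a$, where
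\[
V_a=H_a^++(H'_a)^+-(H_a+H'_a)^+.
\]
This is positive if $H_aH'_a<0$, and zero otherwise.

In Cases I and II, and in Case III with $\nu=0$, $H_a$ has the sign of $o_aR-\rho$ and $H_a'$ has the sign of $o_aR'-\rho$, where
\[
R=\frac{z(mk)}{z(k)},\qquad R'=\frac{z(m)-z(mk)}{1-z(k)}.
\]
Both numbers are positive, and they differ because $z(mk)\neq z(m)z(k)$. So $V_a>0$ exactly when $\rho$ lies strictly between $o_aR$ and $o_aR'$. Since $o_0\ne o_1$, neither of these two intervals contains the other. Hence $V_1-V_0$ is positive for some $\rho$ and negative for another. By continuity, this remains true for small $\nu>0$. Fix either value of $\rho$, and the corresponding $p_3$ at $\mu=\lambda$. For small $\eta$, the quantity $\gamma(V_1-V_0)$ keeps its sign and stays away from zero.

\emph{Step 3: closing the loop.} The decisions of $k$ in periods 3 and 4 are irrelevant to $n$. His period-2 decisions at price $p_3$ matter only if $p_3$ recurs in period 3, so they contribute $O(\theta_3^2)$. Uniformly over $x$-assessments and $p_1\in J$, we obtain
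\[
f_x=\alpha p_1-K+{\bf 1}\{x=x^*\}\,D+O(\theta_3^2),\qquad D=\theta_2\theta_3\gamma(V_1-V_0).
\]
Here $\alpha=\ex\,q_n(M+n)>0$, and $K$ does not depend on $x$, $p_1$ or the assessment. Take $\theta_3$ so small relative to $\theta_2$ that the error is below $|D|/2$. Set $p_1=(K-D/2)/\alpha$, which lies in $J$ for small $\eta$. Then $f_{x^*}$ has the sign of $D$, and $f_{1-x^*}$ has the opposite sign. By Step 2 we may give $D$ either sign. One choice confirms both prescriptions, and the other refutes both. Lemma~\ref{lem:open} completes the proof. $\Box$

\subsection*{Completion of the proof of Theorem \ref{thm:private}}

By Proposition~\ref{pro:one}, (1) implies (2) and (3). Suppose now that there are at least two receivers.

If $G$ has a cycle of length two, then (U) fails robustly by Theorem~\ref{thm:known}, and (P) by Lemma~\ref{lem:two}. If it has none but has a cycle of length three, that cycle is chordless. Then (P) fails robustly by Theorem~\ref{thm:known}, and (U) by Lemma~\ref{lem:three}.

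Otherwise, let $W$ be a smallest set of sellers whose induced graph has two receivers. It has three or four elements. If it has three, its graph is acyclic, and Lemma~\ref{lem:info}(i) applies. If it has four, it carries disjoint arcs $m\to n$ and $m'\to k$. Any further arc would join the two pairs, say from $\{m',k\}$ to $u\in\{m,n\}$. Then $\{m',k,u\}$ would have two receivers, contrary to minimality. So Lemma~\ref{lem:info}(ii) applies. $\Box$

\end{document}
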